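# Robust Sparse Regression without Moments: Polynomial-Time Guarantees for Gaussian Copula Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $k$-sparse regression vector in $\mathbb R^p$ when an adversary replaces an $\varepsilon$-fraction of the samples, features as well as labels. Known polynomial-time guarantees for this problem need bounds on the moments of the features. We remove this need for every design with a well-conditioned Gaussian copula, a class that contains all product distributions. The marginals are arbitrary and unknown. The noise is independent of the features, and only a bound on one of its high quantiles is used.

For $\varepsilon$ below a constant that depends only on the conditioning, and $n\gtrsim(k+\varepsilon k^2)\log(np)$, our estimator has truncated squared error
$$O\Big(\varepsilon+\frac{k\log(np)}n+k\sqrt{\frac{\varepsilon\log(np)}n}\Big).$$
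Its running time is polynomial in $n$, $p$ and the logarithm of the numerical range. Up to logarithms, no estimator avoids the first two terms. We prove that efficient statistical query algorithms cannot avoid the third when $\varepsilon\gtrsim1/k$ and $p$ is a large power of $k$. The support is recovered exactly under a minimum weight condition. For independent features and Gaussian noise, the dependence of this condition on $\varepsilon$ is optimal for every marginal law.

## 1 INTRODUCTION

The LASSO estimates a $k$-sparse vector from about $k\log p$ samples if the data are clean and the features have light tails. Both conditions matter. One corrupted sample can move the estimate arbitrarily far. On clean data, Lecué and Mendelson (2017) exhibit i.i.d. features with any fixed number of bounded moments for which $\ell_1$ minimization needs a number of samples polynomial in $p$. Normalizing the columns does not repair this (Mendelson, 2017). In contrast, $\ell_0$ minimization and $\rho$-estimators (Baraud et al., 2017) need no moments, but no efficient implementation of them is known.

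For Gaussian features, convex losses handle corrupted labels (Karmalkar and Price, 2019; Dalalyan and Thompson, 2019). If the features are corrupted too, trimming tolerates $\varepsilon\approx1/\sqrt k$ (Chen et al., 2013; Liu et al., 2019). Semidefinite filters tolerate constant $\varepsilon$ with about $k^2\log p$ samples (Balakrishnan et al., 2017; Liu et al., 2020), and Brennan and Bresler (2020) give evidence that this quadratic cost is necessary.

The result closest to ours is due to Liu and Novikov (2024). They reach $\ell_2$ error $O(\sqrt\varepsilon)$ with $\widetilde O(k^2/\varepsilon)$ samples, assuming bounded third and fourth moments. Work on dense regression also assumes fourth moments of the features (Pensia et al., 2020; Tajdini et al., 2026). Efficient moment-free methods are known for location estimation under symmetry (Novikov et al., 2023), and for uncorrupted sparse recovery from a specially chosen stable design (Li and Zhang, 2013).

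**Motivation** Maurya, Barik and Honorio (2026) seek exact support recovery from $\mathrm{poly}(k)\log p$ samples with corrupted labels, corrupted features and heavy tails. They study local solutions of a trimmed LASSO, after discarding samples with large entries. Their analysis needs about $k^3\log p/\varepsilon^2$ samples and at least two moments. It also needs $\sqrt k\,\varepsilon$ to be small, so the tolerated corruption vanishes as $k$ grows.

We ask whether constant corruption can be tolerated with no moments. With Cauchy features and large $p$, every clean sample has enormous entries, and the enormous entries on the support carry most of the signal. Size therefore does not identify outliers, and there is no covariance matrix to test. The adversary can also distort the empirical tails, so these cannot be learned first.

### 1.1 Main contributions and discussion

Our upper bounds assume a Gaussian copula with bounded condition number, independent noise with a known quantile bound $\tau$, a small enough constant $\varepsilon$, and $n\gtrsim(k+\varepsilon k^2)\log(np)$.

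1. **Estimation error:** Theorem 1 gives the rate in the abstract. With $n\gtrsim k^2\log(np)/\varepsilon$ and features standardized by their median spread, the $\ell_2$ error is $O(\tau\sqrt\varepsilon)$. This is the guarantee of Liu and Novikov (2024), now for arbitrary marginals. To our knowledge, no efficient algorithm with constant breakdown point was known even for i.i.d. Cauchy features and $k=p$.

2. **Exact support recovery:** Theorem 2 recovers the support under a minimum weight condition, without mutual incoherence. For independent standardized features, coefficients of size $\tau(\varepsilon+\sqrt{k\log(np)/n})$, times a constant, suffice.

3. **Lower bounds:** Section 7 accounts for all three terms of the rate. The third is necessary in the statistical query model, for $\varepsilon\gtrsim1/k$ and $p\ge k^{20}$. In that model heavy tails have a cost. At $\varepsilon\approx k^{-1/2}$ they force about $k^{3/2}$ samples, where about $k$ suffice for Gaussian features.

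4. **Algorithmic contribution:** At a suitable scale, the clipped residual is nearly an additive function of the features. A convex fit of that function tells us, for most of the relevant coordinates, whether the current estimate is too large or too small. These votes drive a noisy binary search in all coordinates at once. A new semidefinite filter protects the fit without knowing the marginals.

We borrow several tools: noisy binary search (Horstein, 1963; Burnashev and Zigangirov, 1974), sparse additive fitting (Ravikumar et al., 2007), the matching loss (Auer et al., 1995), iterative filtering (Diakonikolas et al., 2019), and the lift of Lovász and Schrijver (1991).

Our class of designs and the moment-bounded classes are not nested. For correlated light-tailed features and small $\varepsilon$, our minimum weight $\sqrt\varepsilon$ is larger than the $\varepsilon\log(1/\varepsilon)$ stated by Maurya et al. (2026). We use none of their results.

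## 2 DATA GENERATION PROCESS

There are $2n$ i.i.d. clean samples
$$Y_i=\langle X_i,\theta^*\rangle+e_i,\qquad\|\theta^*\|_0\le k,$$
where $e_i$ is independent of $X_i$. The noise need not be centered, so an intercept is allowed.

**Assumption 1 (Gaussian copula).** The features are $F_1(Z_1),\dots,F_p(Z_p)$, where the $F_j$ are arbitrary measurable functions. The $Z_j$ are jointly Gaussian standard variables or vectors, with joint covariance $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

Neither $\Sigma$ nor the $F_j$ are known. This includes the well-conditioned nonparanormal model (Liu et al., 2009). The case $\kappa=1$ gives every product distribution.

**Corruption Model:** An adversary inspects the clean samples and replaces up to an $\varepsilon$-fraction of them by arbitrary pairs.

We work with the differences $(x_i,y_i)=(X_{2i}-X_{2i-1},\,Y_{2i}-Y_{2i-1})$. They satisfy $y=\langle x,\theta^*\rangle+\xi$, where $x$ and $\xi$ are independent and symmetric. We write $P$ for their law, $P_n$ for the empirical law of the clean differences, and $Pf$ for an expectation. The observed differences $(\tilde x_i,\tilde y_i)$ disagree with the clean ones for at most $2\varepsilon n$ indices.

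Let $\chi(u)=\max(-1,\min(1,u))$. Error and signal strength are measured by
$$\psi_j(t)=P\chi(tx_j)^2,\qquad\Psi(v)=\sum_j\psi_j(v_j),\qquad\varphi_j(t)=P|\chi(tx_j)|.$$
Each $\sqrt{\psi_j}$ is subadditive, and $\Psi(v)\le\Psi(tv)\le t^2\Psi(v)$ for $t\ge1$. If $s_j$ is a median of $|x_j|$, then
$$\psi_j(t)\ge\tfrac12\min(1,s_j^2t^2),\qquad\varphi_j(t)\ge\tfrac12\min(1,s_j|t|).\tag1$$
When $\Psi(v)$ is small, it is comparable to $\|v\|_2^2$ for standard Gaussian features and to $\sum_j|v_j|^\alpha$ for standard $\alpha$-stable features. Our question is the following.

*How small can an efficient algorithm make $\Psi$ of the estimation error, whatever the marginals are?*

Throughout, $C$ and $c$ denote positive constants that depend only on $\kappa$.

## 3 AN ADDITIVE FORMULATION

We use the following result of Chen, Dafnis and Paouris (2015, Theorem 1). Let $G_1,\dots,G_r$ be centered jointly Gaussian vectors, with joint covariance $\Sigma$ and block diagonal part $\Sigma_0$. Let $u_i\ge0$ be measurable and $q>0$. If $\Sigma\preceq q\Sigma_0$, then
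$$\mathbb E\prod_iu_i(G_i)\le\prod_i\big(\mathbb E\,u_i(G_i)^q\big)^{1/q}.\tag2$$
If $\Sigma\succeq q\Sigma_0$, the reverse inequality holds.

The differences $x$ again satisfy Assumption 1, with doubled blocks. The copula enters our proofs only through the next lemma. A version of part (a) appears in Guo and Zhang (2022).

**Lemma 1.** *Let $f_j$ be bounded centered functions of $x_j$. Put $f=\sum_jf_j$ and $V=\sum_jPf_j^2$.*

*(a) $V/\kappa\le Pf^2\le\kappa V$.*

*(b) If all $|f_j|\le2$, then $Pe^{tf}\le e^{\kappa t^2V}$ for $|t|\le1/(2\kappa)$. If also $V\le1$, then $Pf^4\le CV$ and $P\min(1,f^2)\ge cV$.*

*(c) Let each event $E_j$ depend only on $x_j$, with $\sum_jP(E_j)\le\pi$. Then at least two of them occur with probability at most $2\pi^{1+\kappa^{-2}}$.*

*Proof.* Inequality (2) and its reverse give
$$\kappa\sum_j\log Pe^{tf_j/\kappa}\le\log Pe^{tf}\le\kappa^{-1}\sum_j\log Pe^{\kappa tf_j}.$$
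Comparing the terms of order $t^2$ proves (a).

The exponential bound in (b) follows from $e^u\le1+u+u^2$ for $|u|\le1$. The inequality $\cosh u\ge1+u^4/24$ then gives $Pf^4\le CV$. For a large constant $R$ we therefore have $Pf^2\mathbf 1_{|f|\le R}\ge V/\kappa-CV/R^2\ge V/(2\kappa)$, which finishes (b).

For (c), split the coordinates into two blocks. Let $\Sigma'$ be the covariance after one block is negated. Then $\Sigma+\Sigma'=2\Sigma_0$ and $\Sigma'\succeq\kappa^{-2}\Sigma$, so (2) applies with $2/q=1+\kappa^{-2}$. Hence an event occurs in each block with probability at most $\pi^{2/q}$. A uniformly random split separates two given indices with probability $1/2$. □

Define
$$A_v(x)=\sum_j\chi(v_jx_j),\qquad L_v(x)=\sum_j\chi(v_jx_j)^2.$$
Thus $PL_v=\Psi(v)$. When this is small, clipping nearly commutes with summation, because a large sum is usually caused by a single term.

**Lemma 2.** *We have $P\chi(\langle x,v\rangle)^2\le(1+\kappa)\Psi(v)$. If $\Psi(v)\le1$ and $\beta=1/(6\kappa^2)$, then*
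$$P\big(\chi(\langle x,v\rangle)-A_v\big)^2\le C\,\Psi(v)^{1+\beta}.$$

*Proof.* Put $u_j=v_jx_j$ and $V=\Psi(v)$, which we may take to be positive. Outside an event of probability at most $V$, all $|u_j|\le1$ and $\langle x,v\rangle=A_v$. Lemma 1(a) gives the first claim.

Let $W=\chi(\langle x,v\rangle)-A_v$, $s=V^\beta$ and $R=\sum_ju_j\mathbf 1_{|u_j|\le s}$. Lemma 1(b), applied to $A_v$ and to $R/s$, gives $PW^4\le CV$ and $PR^4\le Cs^2V$.

Let $E$ be the event that two or more $|u_j|$ exceed $s$. Lemma 1(c) gives $P(E)\le2(V/s^2)^{1+6\beta}$. By Cauchy–Schwarz,
$$PW^2\mathbf 1_E\le CV^{1+3\beta}s^{-2}=CV^{1+\beta}.$$
Off $E$, let $U$ be the single term with $|u_j|>s$, or zero if there is none. Then $W=\chi(U+R)-\chi(U)-R$, so $|W|\le|R|$. Moreover $W=0$ unless $|U|>1/2$ or $|R|>1/2$, which has probability at most $4(1+\kappa)V$. Cauchy–Schwarz gives $PW^2\mathbf 1_{E^c}\le CsV$. □

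**Lemma 3.** *Let $\zeta$ be symmetric with $\Pr(|\zeta|>r)\le r\le1/2$. Then $|\mathbb E\chi(u+\zeta)-\chi(u)|\le3r|\chi(u)|$ for every $u$.*

*Proof.* For fixed $z$, the function $\frac12(\chi(u+z)+\chi(u-z))$ is odd, nondecreasing, 1-Lipschitz and bounded by 1. It therefore lies between $0$ and $\chi(u)$. If $|z|\le r$, it equals $\chi(u)$ for $|u|\le1/2$, and is within $r\le2r|\chi(u)|$ of $\chi(u)$ otherwise. Average over $z=\zeta$. □

## 4 ESTIMATION AND SUPPORT RECOVERY

The algorithm receives $k,\varepsilon,\kappa$ and two further numbers, $\tau>0$ and an integer $B\ge1$. Below, $c_\star$ is a small constant that depends only on $\kappa$.

**Assumption 2 (Noise level).** $P(|\xi|>\tau)\le c_\star$.

**Assumption 3 (Numerical range).** $\|\theta^*\|_\infty\le2^B\tau$ and $\max_j\psi_j(2^{-B})\le1/n$.

Every instance satisfies these for some $\tau$ and $B$, and $B$ affects only the running time. For standard Cauchy features, $B=O(\log(n+\|\theta^*\|_\infty/\tau))$ suffices. Time is counted in arithmetic operations. Assume $np\ge3$ and put
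$$\lambda=\frac{\log(np)}n,\qquad\eta=\varepsilon+k\lambda+k\sqrt{\varepsilon\lambda}.$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\eta\le c_\star$. Algorithm 1 runs in time $\mathrm{poly}(n,p,B)$. With probability at least $1-1/(np)$ it returns a $4k$-sparse vector $\hat\theta$ with*
$$\Psi\big((\hat\theta-\theta^*)/\tau\big)\le C\eta.\tag3$$
*One event for the clean features and noise serves all admissible $\theta^*$ and all adversaries.*

By (1), this gives $\sum_js_j^2(\hat\theta_j-\theta_j^*)^2\le C\tau^2\eta$ for all marginals. Heavy tails make the conclusion stronger. For standard Cauchy marginals it reads $\|\hat\theta-\theta^*\|_1\le C\tau\eta$. Without noise, any $\tau>0$ is allowed, at a cost polynomial in $\log(1/\tau)$.

**Theorem 2.** *Under the assumptions and on the event of Theorem 1, the support $S$ of $\theta^*$ is recovered exactly in polynomial time in each of two cases:*

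*(a) $\psi_j(\theta_j^*/\tau)\ge C\eta$ for all $j\in S$;*

*(b) the features are independent, and $\varphi_j(\theta_j^*/\tau)\ge C(\varepsilon+\sqrt{k\lambda})$ for all $j\in S$.*

*Proof Overview.* Fix a guess $\theta$. Choose a scale $\sigma$ at which $v=(\theta^*-\theta)/\sigma$ has $\Psi(v)$ equal to a large multiple of $\eta$. By Lemmas 2 and 3, the clipped residual has conditional mean close to $A_v$. By Lemma 1, a good additive fit recovers the components $\chi(v_jx_j)$.

With very heavy tails, these components hardly change when $v_j$ is doubled, so they do not determine a step size. They do determine the signs of the $v_j$, for most of the relevant coordinates. Section 5 shows that this suffices, and Section 6 makes the fit robust. Complete proofs are in Appendix A.

## 5 CONSTRUCTING AN ALGORITHM

Divide the labels by $\tau$, so that $\tau=1$. Fix a small $\gamma=\gamma(\kappa)$ and set
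$$m=5k,\qquad\delta=\frac\eta{\gamma^2},\qquad\rho=\frac\delta{64(\kappa+2)},\qquad C_1=26(\kappa+2).$$
**The constants in Propositions 1 and 2 and in Lemmas 5 and 6 do not depend on $\gamma$.** We choose $\gamma$ small relative to them. We then take $c_\star\le\gamma^{2+1/\beta}$, so that $\delta^\beta\le\gamma$ and $C_1\delta\le1/4$.

**Atoms.** An atom is a pair $a=(j,t)$ with $j\in[p]$ and
$$t\in\{\pm\gamma2^{-3B-1}(1+\gamma)^l:l=0,1,\dots\},\qquad|t|\le2^{B+1}.$$
We write $a\in j$, $\phi_a(x)=\chi(tx_j)$ and $\psi_a=P\phi_a^2$. For a vector $z$ indexed by atoms, let $A_z=\sum_az_a\phi_a$ and $L_z=\sum_az_a\phi_a^2$.

Given sample weights $w\in[0,1]^n$, define
$$Qf=\frac1n\sum_iw_if(\tilde x_i,\tilde y_i),\qquad c_a=Q\phi_a^2+\frac\delta m.$$
Call an atom *cheap* if $c_a\le4\delta$. For $r=1,2,3$, let
$$\mathcal K_r=\Big\{z\ge0\text{ supported on cheap atoms}:\ \sum_{a\in j}z_a\le1\ \ \forall j,\quad\sum_ac_az_a\le4r\delta\Big\}.$$
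Every $z\in\mathcal K_r$ has $\sum_az_a\le4rm$. A 0/1 point $z$ selects at most one value per coordinate, so it represents a vector $v$ with $A_z=A_v$ and $L_z=L_v$.

**Votes.** Let $H(u)=u^2/2$ for $|u|\le2$ and $H(u)=2|u|-2$ otherwise. For a guess $\theta$ and a scale $\sigma$, put $T=\chi((y-\langle x,\theta\rangle)/\sigma)$. Solve the convex problem
$$\min_{z\in\mathcal K_1}Q\big[H(A_z)-TA_z\big]\tag4$$
to additive accuracy $\eta$. From the solution $\hat z$, form $\hat f_j=\sum_{a\in j}\hat z_a\phi_a$ and
$$g_j^\pm=Q\big[\max(0,\pm\operatorname{sign}(x_j)\hat f_j)^2\big].\tag5$$
Here $g_j^+$ is a vote to increase $\theta_j$, and $g_j^-$ is a vote to decrease it.

Let $\Gamma=2^{-B}\mathbb Z\cap[-2^B,2^B]$, and let $\bar\theta\in\Gamma^p$ be the rounding of $\theta^*$. The vote $g_j^+$ is *wrong* if $\bar\theta_j\le\theta_j$, and $g_j^-$ is wrong if $\bar\theta_j\ge\theta_j$.

> **Algorithm 1** SEARCH-BY-VOTES
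>
> 1. Compute $w$ by Algorithm 2. Set $\mu_j(t)=1$ for all $j\in[p]$ and $t\in\Gamma$.
> 2. Let $\theta_j$ be a median of the measure $\mu_j$, for each $j$.
> 3. If $\|\theta\|_0>4k$, cast a unit vote toward zero at every nonzero coordinate and go to step 5.
> 4. For $\sigma=2^l/\gamma$ with $l=2B+1,\dots,0$, compute (4) and (5). Go to step 5 as soon as $\|g\|_1\ge\rho$. If this never happens, return $\theta$.
> 5. Rescale the votes so that $\|g\|_1=1/2$. Multiply each $\mu_j(t)$ by $1-g_j^+\mathbf 1_{t\le\theta_j}-g_j^-\mathbf 1_{t\ge\theta_j}$.
> 6. Abort if step 5 has run $15p(B+1)$ times. Otherwise go to step 2.

Each $\mu_j$ is piecewise constant and gains at most two pieces per round. It therefore has a representation of polynomial size.

**Lemma 4.** *If wrong votes make up at most a quarter of $\|g\|_1$ whenever step 5 runs, then Algorithm 1 does not abort.*

*Proof.* Since $\theta_j$ is a median, step 5 multiplies $\mu_j(\Gamma)$ by at most $1-(g_j^++g_j^-)/2$. It thus multiplies $\prod_j\mu_j(\Gamma)$ by at most $e^{-1/4}$. It multiplies $\prod_j\mu_j(\bar\theta_j)$ by at least $7/8$. The ratio $\prod_j\mu_j(\bar\theta_j)/\mu_j(\Gamma)$ starts at $|\Gamma|^{-p}$, grows by a factor above $1.1$ per round, and never exceeds 1. Finally, $p\log|\Gamma|/\log1.1<15p(B+1)$. □

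The *good event* is the concentration event of Lemma 6 in Appendix B.

**Proposition 1.** *On the good event, let $\theta\in\Gamma^p$ be $4k$-sparse and let $\sigma$ be a scale from step 4. Suppose that $\bar v=(\bar\theta-\theta)/\sigma$ satisfies $\Psi(\bar v)\le\delta$. Then the wrong votes in (5) total at most $\rho/4$. If also $\Psi(\bar v)\ge\delta/4$, then $\|g\|_1\ge\rho$.*

## 6 CORRUPTION IN LABELS AND FEATURES

Each atom is bounded, but one corrupted sample can make $A_z$ and $L_z$ as large as order $k$. The adversary can also make atoms look too expensive by adding large entries, or too cheap by deleting them. The weights $w$ must handle all three effects.

Let $\mathcal M$ be the set of matrices $M\succeq0$, indexed by cheap atoms, such that
$$\operatorname{diag}M\in\mathcal K_2,\qquad M_{\cdot b}\in M_{bb}\,\mathcal K_2\quad\text{for every column }b.$$
These constraints are linear. They force $M_{ab}\ge0$, and $M_{ab}=0$ for distinct atoms of the same coordinate. If $z$ is a 0/1 point of $\mathcal K_2$, then $zz^\top\in\mathcal M$. Define the nonnegative score
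$$q_M=\sum_{a,b}M_{ab}\big(\phi_a\phi_b+\phi_a^2\phi_b^2\big).$$
Let $\Lambda=C_2(\delta+m^2\lambda)$, where $C_2\ge1$ is fixed in Appendix A.1.

> **Algorithm 2** FILTER
>
> 1. Set all $w_i=1$.
> 2. For the current $w$, maximize $Qq_M$ over $\mathcal M$ to additive accuracy $\eta$.
> 3. If $Qq_M\le2\Lambda$, return $w$.
> 4. Multiply each positive $w_i$ by $1-q_M(\tilde x_i)/\max_{l:w_l>0}q_M(\tilde x_l)$ and go to step 2.

Each update sets a weight to zero, so there are at most $n$ updates. The feasible set $\mathcal M$ changes with $w$. Its column constraints will let us control the unknown clean costs by the observed ones.

Let $\mathcal A$ be the convex hull of the functions $A_v$ with $\|v\|_0\le12m$ and $\Psi(v)\le C_1\delta$.

**Proposition 2.** *On the good event, the output of Algorithm 2 satisfies $Q=P_n-D+O$. Here $D\le P_n$ and $O\le Q$ are nonnegative measures of mass at most $4\varepsilon$ and $2\varepsilon$. If $z\in\mathcal K_1$, or if $z$ is a 0/1 point of $\mathcal K_2$, then $A_z\in\mathcal A$, $PL_z\le C_1\delta$, and*
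$$D|A_z|+O|A_z|+OL_z\le C\gamma\delta.\tag6$$

## 7 LOWER BOUNDS

The term $k\lambda$ in (3) is, up to its logarithm, the minimax rate for clean Gaussian data (Raskutti et al., 2011). We now treat the other two terms.

**Proposition 3.** *Fix any feature law, and let the noise be Gaussian with variance $\sigma_e^2$ and unknown mean. Suppose $\varphi_j(t/\sigma_e)\le\varepsilon/10$ with $\varepsilon>0$. Under $\varepsilon$-corruption, no test between $\theta^*=0$ and $\theta^*=t\mathbf 1_{\{j\}}$ is correct with probability above $0.55$ in both cases, for any $n$.*

For Gaussian noise we may take $\tau=C\sigma_e$. Theorem 2(b) is therefore sharp up to a constant for every product law, once $n\gtrsim k\log(np)/\varepsilon^2$. For a Bernoulli$(\varepsilon/20)$ feature and $t=\tau\ge\sigma_e$, we have $\varphi_j(t/\sigma_e)=\psi_j(t/\tau)\in[\varepsilon/20,\varepsilon/10]$. Hence the term $\varepsilon$ in (3) is necessary.

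A statistical query algorithm adaptively asks for expectations of $[0,1]$-valued functions of $(X,Y)$, and receives them within an additive tolerance. The usual oracle for $n$ samples has tolerance at least $1/n$ (Feldman et al., 2017). In the next theorem the data law is a mixture of the clean law, with weight $1-\varepsilon$, and an outlier law.

**Theorem 3.** *There are absolute constants $c,C$ with the following property. Let $1/k\le\varepsilon\le\nu\le c\min(1,\varepsilon k)$ and $p\ge k^{20}$, and let $\ell\ge1$ be an integer. Consider an algorithm making at most $p^{\ell/2}/8$ queries of tolerance at least*
$$\frac{C\ell^2\nu^2}{\varepsilon k^2}.$$
*On some instance with independent Bernoulli features, satisfying Assumption 2 with $\tau=1$, it has $\Psi(\hat\theta-\theta^*)\ge\nu/4$ with probability at least $1/2$.*

For tolerance $1/n$, this gives error of order $k\sqrt{\varepsilon/n}/\ell$ within the stated range. That matches the third term of $\eta$ up to a logarithm.

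## 8 CONCLUSION AND FUTURE DIRECTION

For well-conditioned Gaussian copula designs, efficient sparse regression tolerates a constant fraction of corrupted features and labels without any moment assumption. Our constants grow rapidly with $\kappa$, and we make no claim of practical speed. It remains open to treat features whose extremes occur together, where Lemma 1(c) fails, and to extend the sharp threshold of Theorem 2(b) to correlated features.

---

# Supplementary Material

## A Proofs of Theorems and Propositions

In A.1–A.4 we work on the good event, with $\tau=1$. We repeatedly use $\varepsilon\le\gamma^2\delta$ and $m\lambda\le5\gamma^2\delta$.

### A.1 Proof of Proposition 2

Call $w$ *admissible* if the weight removed from uncorrupted differences is at most the weight removed from corrupted ones. For such $w$, let $O$ be the part of $Q$ on corrupted differences. Let $D$ be the clean mass that was replaced or removed. Then $Q=P_n-D+O$, with the stated bounds on the masses.

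The next lemma shows that deletions cannot make a sparse vector look much cheaper than it is.

**Lemma 5.** *If $w$ is admissible and $\|v\|_0\le12m$, then*
$$QL_v\ge\frac{\min(1,\Psi(v))}{2(\kappa+2)}-C\eta.$$

*Proof.* Shrinking $v$ lowers $QL_v$, so we may assume $V=\Psi(v)\le1$. Lemma 1(a) gives $PL_v^2\le\kappa V+V^2$. By Cauchy–Schwarz,
$$V^2\le P\min(1,L_v)\cdot P(L_v+L_v^2)\le(\kappa+2)V\cdot P\min(1,L_v).$$
Now use $QL_v\ge P_n\min(1,L_v)-4\varepsilon$ and Lemma 6(ii). □

*Step 1: the clean cost of feasible points.* The polytope $\mathcal K_r$ is a product of simplices cut by one halfspace. Each of its vertices is a vertex of the product or lies on one of its edges. The two endpoints of such an edge agree outside one coordinate $j$, where each uses at most one cheap atom. Therefore
$$\mathcal K_r\subseteq\operatorname{conv}\{\text{0/1 points of }\mathcal K_{r+1}\},\qquad r=1,2.\tag7$$
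A 0/1 point of $\mathcal K_3$ represents a $12m$-sparse $v$ with $QL_v\le12\delta$. For admissible $w$ and small $\gamma$, Lemma 5 gives $\Psi(v)\le C_1\delta$. By (7),
$$A_z\in\mathcal A\quad\text{and}\quad\sum_az_a\psi_a\le C_1\delta\qquad\text{for all }z\in\mathcal K_2.\tag8$$

*Step 2: the clean score.* Let $M\in\mathcal M$. Apply (8) first to the columns of $M$ and then to its diagonal. Do the same with the bound $\sum_az_a\le8m$. This gives
$$\sum_{a,b}M_{ab}\psi_a\psi_b\le(C_1\delta)^2\le C_1\delta,\qquad\sum_{a,b}M_{ab}\le64m^2.$$
Write $M$ as a sum of rank-one positive semidefinite matrices and apply Lemma 1(a) to each. Since $M$ is diagonal within each coordinate,
$$\sum_{a,b}M_{ab}P\phi_a\phi_b\le\kappa\sum_aM_{aa}\psi_a\le\kappa C_1\delta,$$
$$\sum_{a,b}M_{ab}P\phi_a^2\phi_b^2\le\kappa\sum_aM_{aa}\psi_a+\sum_{a,b}M_{ab}\psi_a\psi_b\le(\kappa+1)C_1\delta.$$
By Lemma 6(i),
$$P_n(\phi_a\phi_b+\phi_a^2\phi_b^2)\le P\phi_a\phi_b+3P\phi_a^2\phi_b^2+C\lambda.$$
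Summing against $M_{ab}\ge0$ yields $P_nq_M\le C_2(\delta+m^2\lambda)=\Lambda$. This defines $C_2$.

*Step 3: the iteration.* The initial weights are admissible. At an update, $Qq_M>2\Lambda$, and uncorrupted differences contribute at most $\Lambda$ to it. The weight removed from sample $i$ is proportional to $w_iq_M(\tilde x_i)$, so admissibility is preserved.

At termination, $Qq_M\le3\Lambda$ for all $M\in\mathcal M$. For a 0/1 point $z$ of $\mathcal K_2$, take $M=zz^\top$. Then $QA_z^2+QL_z^2\le3\Lambda$ and $P_nA_z^2\le\Lambda$. By Cauchy–Schwarz, the left side of (6) is at most
$$C\sqrt{\varepsilon\Lambda}\le C\big(\sqrt{\varepsilon\delta}+k\sqrt{\varepsilon\lambda}\big)\le C\gamma\delta.$$
Convexity and (7) extend this to $\mathcal K_1$. □

### A.2 Proof of Proposition 1

Round each nonzero $\bar v_j$ toward zero to an atom value $v_j$, so that $|v_j|\le|\bar v_j|\le(1+\gamma)|v_j|$. Let $z^*$ be the 0/1 vector representing $v$. It selects at most $m$ atoms, and $\Psi(v)\le\delta$.

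*Step 1: $z^*\in\mathcal K_1$.* By Lemma 6(i), each selected atom has $Q\phi_a^2\le2\psi_a+C\lambda+2\varepsilon\le3\delta$, so it is cheap.

Add the selected atoms one at a time. If the current vector is in $\mathcal K_1$, the next one, $z$, is a 0/1 point of $\mathcal K_2$. Then (6) gives
$$QL_z\le P_nL_z+OL_z\le2\delta+Cm\lambda+C\gamma\delta\le3\delta.$$
So $\sum_ac_az_a\le4\delta$ and $z\in\mathcal K_1$. The claim follows by induction.

*Step 2: the model error.* Put $v^*=(\theta^*-\theta)/\sigma$, which is $m$-sparse. Assumption 3 gives $\Psi(v^*-\bar v)\le k/n\le\gamma^2\delta$, and hence $\Psi(v^*)\le3\delta$.

On clean data, $T=\chi(\langle x,v^*\rangle+\xi/\sigma)$. Let $h(x)$ be its conditional mean. Since $\sigma\ge1/\gamma$, Lemma 3 applies with $r=\gamma$. With Lemma 2 it gives
$$P(h-A_{v^*})^2\le C\gamma^2\delta+C\delta^{1+\beta}\le C\gamma\delta.$$
Coordinatewise,
$$|\chi(v_j^*x_j)-\chi(v_jx_j)|\le2|\chi((v_j^*-\bar v_j)x_j)|+\gamma|\chi(v_jx_j)|.$$
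Lemma 1(a) gives $P(A_{v^*}-A_v)^2\le C\gamma^2\delta$. Therefore
$$P(h-A_v)^2\le C\gamma\delta.\tag9$$

*Step 3: the population error of the fit.* Since $|h|\le1$, every real $u$ satisfies
$$\tfrac12\min\big(1,(u-h)^2\big)\le H(u)-hu+\tfrac12h^2\le\tfrac12(u-h)^2.\tag{10}$$
Also $|H(A_z)-TA_z|\le3|A_z|$. By (6) and Lemma 6(iii), the objective in (4) is within $C\gamma\delta$ of $P[H(A_z)-hA_z]$, uniformly on $\mathcal K_1$.

Compare $\hat z$ with $z^*$ and use (9) and (10). This gives $P\min(1,(A_{\hat z}-h)^2)\le C\gamma\delta$, and then
$$P\min\big(1,(A_{\hat z}-A_v)^2\big)\le C\gamma\delta.$$
The functions $d_j=\hat f_j-\chi(v_jx_j)$ are odd, hence centered, and are bounded by 2. By Jensen's inequality,
$$\sum_jd_j^2\le2L_{\hat z}+2L_{z^*}.\tag{11}$$
So $\sum_jPd_j^2\le4C_1\delta\le1$. Lemma 1(b) now gives $\sum_jPd_j^2\le C\gamma\delta$.

*Step 4: passing to the observed measure.* Put $u=\hat z-z^*$. Then
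$$\sum_{a\in j}|u_a|\le2,\qquad\sum_a|u_a|\le8m,\qquad\sum_a|u_a|\psi_a\le2C_1\delta.$$
Expand each $d_j^2$ and apply Lemma 6(i) and Cauchy–Schwarz:
$$\sum_j|(P_n-P)d_j^2|\le C\sum_a|u_a|\big(\sqrt{\lambda\psi_a}+\lambda\big)\le C\sqrt{m\lambda\delta}+Cm\lambda\le C\gamma\delta.$$
By (6) and (11), $\sum_jOd_j^2\le C\gamma\delta$. Hence
$$\sum_jQd_j^2\le C\gamma\delta.\tag{12}$$

*Step 5: the votes.* If $\bar\theta_j\le\theta_j$, then $\operatorname{sign}(x_j)\chi(v_jx_j)\le0$ everywhere. Thus $|\hat f_j|\le|d_j|$ wherever $\operatorname{sign}(x_j)\hat f_j>0$. The symmetric statement holds if $\bar\theta_j\ge\theta_j$. So the wrong votes at $j$ total at most $Qd_j^2$. By (12), all wrong votes total at most $\rho/4$ for small $\gamma$.

If $\Psi(\bar v)\ge\delta/4$, then $\Psi(v)\ge\delta/16$, and Lemma 5 gives $QL_v\ge2\rho-C\gamma^2\delta$. Since $\|g\|_1=\sum_jQ\hat f_j^2$, the triangle inequality and (12) give, for small $\gamma$,
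$$\|g\|_1^{1/2}\ge(2\rho-C\gamma^2\delta)^{1/2}-(C\gamma\delta)^{1/2}\ge\rho^{1/2}.\qquad□$$

### A.3 Proof of Theorem 1

A vote in step 3 of Algorithm 1 can be wrong only on the support of $\bar\theta$. Fewer than a quarter of those votes are therefore wrong.

Now consider step 4. At the first scale, $\|\bar v\|_\infty\le2^{-B}$, so $\Psi(\bar v)\le m/n\le\delta$. Suppose a scale has $\Psi(\bar v)\le\delta$ and $\|g\|_1<\rho$. Proposition 1 gives $\Psi(\bar v)<\delta/4$, so the next scale has $\Psi(2\bar v)\le\delta$. By induction, Proposition 1 applies at every scale examined. At most a quarter of any vote passed to step 5 is wrong.

By Lemma 4, the algorithm returns some $4k$-sparse $\hat\theta$. At its last scale, $\Psi(\gamma(\bar\theta-\hat\theta))<\delta/4$. Therefore
$$\Psi(\hat\theta-\theta^*)\le2\Psi(\hat\theta-\bar\theta)+2k/n\le(\gamma^{-4}+2)\eta.$$

There are $O(pB)$ atoms. The algorithm solves at most $n+1$ semidefinite programs and $O(pB^2)$ instances of (4). All have bounded coefficients and feasible sets, and need only accuracy $\eta\ge1/n$. The running time is thus polynomial. The good event involves neither $\theta^*$ nor the adversary. □

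### A.4 Proof of Theorem 2

(a) Let $\hat\psi_j(t)=\frac1n\sum_i\chi(t\tilde x_{ij})^2$. By Lemma 6(i), for all $j$ and $t$,
$$\tfrac12\psi_j(t)-C\eta\le\hat\psi_j(t)\le2\psi_j(t)+C\eta.$$
For $j\notin S$, (3) gives $\hat\psi_j(\hat\theta_j)\le C'\eta$ for a constant $C'$. For $j\in S$, subadditivity gives $\psi_j(\hat\theta_j)\ge\frac12\psi_j(\theta_j^*)-C\eta$. Hence $S=\{j:\hat\psi_j(\hat\theta_j)>C'\eta\}$ if the constant in (a) is large enough.

(b) Compute
$$U_j=\frac1n\sum_i\operatorname{sign}(\tilde x_{ij})\,\chi\Big(\frac{\tilde y_i-\sum_{l\ne j}\tilde x_{il}\hat\theta_l}{12}\Big).$$
By Lemma 6(iv), $U_j$ is within $4\varepsilon+C\sqrt{k\lambda}$ of
$$\bar U_j=P\big[\operatorname{sign}(x_j)\,\chi(x_j\theta_j^*/12+\zeta)\big],\qquad12\zeta=\xi+\sum_{l\ne j}x_l(\theta_l^*-\hat\theta_l).$$
Here $\hat\theta$ is held fixed under $P$. The variable $\zeta$ is symmetric and independent of $x_j$. Lemma 2 and (3) give $P(|\zeta|>1/6)\le c_\star+C\eta\le1/6$, after decreasing $c_\star$ if needed.

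Lemma 3 then gives $\bar U_j=0$ off $S$ and $|\bar U_j|\ge\varphi_j(\theta_j^*)/24$ on $S$. Thresholding $|U_j|$ at $4\varepsilon+C\sqrt{k\lambda}$ recovers $S$. □

### A.5 Proof of Proposition 3

Write $x_j$ as the difference of two copies of the feature $X_j$ and average over one copy. This gives a number $a$ with $\mathbb E\min(1,|t(X_j-a)|/\sigma_e)\le\varepsilon/10$.

Compare the labels $N(tX_j,\sigma_e^2)$ and $N(ta,\sigma_e^2)$, given the same features. They can be coupled to disagree with probability at most $\varepsilon/10$. By Markov's inequality, with probability at least $0.9$ the adversary can turn the whole first sample into the second. The two observed laws are then within total variation distance $0.1$. □

### A.6 Proof of Theorem 3

*The instances.* Let $r=c_\star/2$, with $c_\star$ taken at $\kappa=1$. Put $q=2\nu/(rk)$. For small $c$ we have $k^{-2}\le\varepsilon/k\le q\le\varepsilon\le1/2$.

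For a $k$-set $S$, let $\theta^*=\mathbf 1_S$. The features are independent, Bernoulli$(\nu/k)$ on $S$ and Bernoulli$(q)$ elsewhere. The noise is geometric, with $\Pr(e=t)=(1-r)r^t$ for $t\ge0$, so Assumption 2 holds with $\tau=1$.

Fix $j\in S$. Let $\pi$ and $\pi_-$ be the laws of $Y$ and $Y-X_j$. The geometric noise gives $\pi_-(y)\ge r\pi_-(y-1)$, and also $\pi(y)\ge\pi_-(y)/2$. Hence
$$q(y):=\Pr(X_j=1\mid Y=y)=\frac{(\nu/k)\pi_-(y-1)}{\pi(y)}\le q.$$
An outlier has $Y\sim\pi$. Given $Y=y$, its features are independent Bernoulli variables. Their parameter is $q$ off $S$, and $(q-(1-\varepsilon)q(y))/\varepsilon\in[0,q/\varepsilon]$ on $S$.

Let $R_S$ be the mixture. Under $R_S$, every feature is Bernoulli$(q)$ given $Y$. For $J\subseteq S$, let $R_J$ keep the law of $(X_J,Y)$ and make all other features independent Bernoulli$(q)$. By symmetry, $R_J$ does not depend on the choice of $S\supseteq J$.

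*Small marginals.* Let $|J|\le\ell$ and $N=\sum_{j\in J}X_j$. Consider two laws $\mu,\mu'$ on $\{0,1\}^J$ with equal one-coordinate marginals. Their $\ell_1$ distance on $\{N=1\}$ is at most $(\mu+\mu')[N\mathbf 1_{N\ge2}]$. Their $\ell_1$ distance on $\{N\ge2\}$ is at most $(\mu+\mu')(N\ge2)$. So their total variation distance is at most $2(\mu+\mu')[N(N-1)]$.

Two given features in $S$ both equal 1 with probability at most $2q^2/\varepsilon$ under $R_S$, and with probability $q^2$ under $R_\emptyset$. Conditioning on $Y$ and averaging gives
$$\mathrm{TV}(R_J,R_\emptyset)\le\alpha:=6\ell^2q^2/\varepsilon.\tag{13}$$
Note that $\alpha\ge k^{-3}$.

*One query.* Fix $f$ with values in $[0,1]$. Let $\mathcal S$ be the family of $k$-sets with $R_Sf>R_\emptyset f+2\alpha$. We claim that its density $d$ among all $k$-sets is at most $(k^{10}/p)^\ell$.

Suppose not. We pass to a spread subfamily, as in Alweiss et al. (2021). Draw $S$ uniformly from $\mathcal S$, and choose $J$ to maximize $k^{9|J|}\Pr(J\subseteq S)$. The maximum is at least 1 and at most $(k^{10}/p)^{|J|}/d$. Hence $|J|<\ell$.

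Now condition on $J\subseteq S$. By maximality, $\Pr(U\subseteq S)\le k^{-9|U|}$ for every $U$ disjoint from $J$. Let $\bar R$ be the average of $R_S$ under this conditional law. Take independent copies $S,S'$ and put $I=S\cap S'$. Integrating out the features outside $I$ gives
$$\int\frac{dR_S}{dR_J}\frac{dR_{S'}}{dR_J}\,dR_J=\int\Big(\frac{dR_I}{dR_J}\Big)^2dR_J\le q^{-|I\setminus J|}\le k^{2|I\setminus J|}.$$
The expectation of the right side is at most
$$\mathbb E\sum_{U\subseteq S'\setminus J}k^{2|U|}k^{-9|U|}\le(1+k^{-7})^k\le1+2k^{-6}.$$
So the chi-square divergence of $\bar R$ from $R_J$ is at most $2k^{-6}$, and $\mathrm{TV}(\bar R,R_J)\le k^{-3}\le\alpha$. With (13), this gives $\bar Rf\le R_\emptyset f+2\alpha$, contradicting the definition of $\mathcal S$.

*Many queries.* Fix the algorithm's randomness and answer every query by its mean under $R_\emptyset$. This determines the queries and the output $\hat\theta$. Apply the claim to each query $f$ and to $1-f$. Since $(k^{10}/p)^\ell\le p^{-\ell/2}$, all answers are valid at tolerance $2\alpha=C\ell^2\nu^2/(\varepsilon k^2)$ for at least three quarters of the sets $S$.

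Let $\hat S=\{j:\hat\theta_j\ge1/2\}$. Each $j\in S\triangle\hat S$ contributes at least $\nu/(4k)$ to $\Psi(\hat\theta-\mathbf 1_S)$. We have $|S\triangle\hat S|\ge k$ unless $|\hat S|<2k$ and $S$ meets $\hat S$. For uniform $S$, that has probability at most $2k^2/p\le1/4$. Averaging over the algorithm's randomness completes the proof. □

## B Auxiliary Lemma and Proof

Let $\mathcal T$ be the class of functions $\chi(\langle x,u\rangle+s\xi)$ with $\|u\|_0\le m$ and $s\in\mathbb R$.

**Lemma 6.** *With probability at least $1-1/(np)$, all of the following hold.*

*(i) For all $j,l,t,t'$, if $\omega$ is $\chi(tx_j)\chi(t'x_l)$ or its square, then $|(P_n-P)\omega|\le C\sqrt{\lambda P\omega^2}+C\lambda$.*

*(ii) For all $12m$-sparse $v$, $P_n\min(1,L_v)\ge\frac12P\min(1,L_v)-Cm\lambda$.*

*(iii) For all $f\in\mathcal A$ and $T\in\mathcal T$, $|(P_n-P)(H(f)-Tf)|\le C\gamma\delta$.*

*(iv) For all $j$ and $T\in\mathcal T$, $|(P_n-P)(\operatorname{sign}(x_j)T)|\le C\sqrt{m\lambda}$.*

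*Proof.* By increasing $C$, each of the five events below can be given failure probability at most $1/(5np)$.

*A net.* The map $t\mapsto P|\chi(tx_j)|$ is continuous and nondecreasing on $[0,\infty]$, where $\chi(\infty\cdot x)=\operatorname{sign}(x)$. For each $j$, choose $0=t_0\le\dots\le t_n=\infty$ so that its increments are at most $1/n$. By Bernstein's inequality, all $np$ gaps $|\chi(t_{l+1}x_j)|-|\chi(t_lx_j)|$ have $P_n$-mean at most $C\lambda$.

Round any $t$ toward zero to one of the points $\pm t_l$. This changes $\chi(tx_j)$ by at most $C\lambda$ in both $L^1(P)$ and $L^1(P_n)$, and does not increase its absolute value. The expressions in (i)–(iii) are Lipschitz in each clipped feature. Passing to the net therefore costs $C\lambda$ in (i), and $Cm\lambda$ in (ii) and (iii).

*Parts (i) and (ii).* On the net there are $(np)^{O(1)}$ functions in (i) and $(np)^{O(m)}$ functions in (ii), all bounded by 1. Apply Bernstein's inequality and a union bound.

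*Part (iii).* Let $\mathcal A_0$ be the set of net sums $A_v$ with $\|v\|_0\le12m$ and $\Psi(v)\le C_1\delta$. Then $\log|\mathcal A_0|\le Cmn\lambda$. Let $t=\gamma/(16\kappa)$, and let $\varsigma_i$ be independent uniform signs.

The function $H/2$ is a contraction that vanishes at zero. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and Lemma 1(b) give
$$\mathbb E\exp\Big(tn\sup_{f\in\operatorname{conv}\mathcal A_0}|(P_n-P)H(f)|\Big)\le\mathbb E\exp\Big(8t\max_{f\in\mathcal A_0}\Big|\sum_i\varsigma_if(x_i)\Big|\Big)\le2|\mathcal A_0|e^{Cnt^2\delta}.$$

The term $Tf$ is linear in $f$, so it suffices to treat $f\in\mathcal A_0$. Since $\chi(u)=\frac12\int_{-1}^1(2\cdot\mathbf 1_{u>z}-1)\,dz$, we may replace $T$ by a $\pm1$-valued halfspace indicator that depends on $\xi$ and at most $m$ features. By Sauer's lemma, these have at most $N_0=p^m(n+1)^{m+2}$ patterns on any sample. Symmetrizing and summing over the patterns gives
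$$\mathbb E\exp\Big(tn\sup_{T,f}|(P_n-P)Tf|\Big)\le2N_0\sum_{f\in\mathcal A_0}\big(P\cosh(2tf)\big)^n\le2N_0|\mathcal A_0|e^{Cnt^2\delta}.$$
By Markov's inequality, both suprema are at most $Ct\delta+Cm\lambda/t\le C\gamma\delta$ with the required probability.

*Part (iv).* Repeat the last argument with the $p$ functions $\operatorname{sign}(x_j)$ in place of $\mathcal A_0$. Use $\cosh(2t)\le e^{2t^2}$ and $t=\sqrt{m\lambda}$. □
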